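# SOLVING SYSTEMS OF VARIATIONAL INEQUALITIES THAT ARE PSEUDOMONOTONE UP TO UNKNOWN VARIABLE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz systems of variational inequalities on a bounded product of closed convex sets. The system is assumed to become monotone, or pseudomonotone, after each component is multiplied by its own unknown Lipschitz function with values in $[1,\kappa]$. Such a system may have no Minty solution, and the extragradient method may fail on it. In the monotone case, a parallel algorithm in Hilbert space reaches gap $\varepsilon$ with $O(1/\varepsilon)$ evaluations, the optimal deterministic order even without weights. In the pseudomonotone case in dimension $d$, with the other constants fixed, $(d\log(1/\varepsilon))^{O(\log\log(1/\varepsilon))}$ evaluations suffice. For arbitrary weights in $[1,\kappa]$ we obtain a dimension-free logarithmic rate, provided that the weighted mapping is monotone and Lipschitz.

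*2020 Mathematics Subject Classification.* 47H05, 47J20, 65K15, 90C33, 90C60.

*Key words and phrases.* System of variational inequalities, relative monotonicity, pseudomonotone mapping, parallel extragradient algorithm, oracle complexity.

## 1. INTRODUCTION

Let $I=\{1,\dots,N\}$. For $i\in I$, let $C_i$ be a nonempty bounded closed convex subset of a nonzero real Hilbert space $\mathbb H_i$. Put $C=\prod_iC_i$ and $\mathbb H=\bigoplus_i\mathbb H_i$. Given $A=(A_i)_{i\in I}:C\to\mathbb H$, the *system of variational inequalities* of Pang [14] is

$$
\text{find }x^*\in C\text{ such that }\langle A_i(x^*),y_i-x_i^*\rangle\ge0\quad\forall y_i\in C_i,\ i\in I.\tag{1.1}
$$

Nash, traffic and spatial equilibrium problems have this form. We call $x\in C$ an *$\varepsilon$-solution* if $\sup_{y\in C}\langle A(x),x-y\rangle\le\varepsilon$.

Dinh, Suleiman and Ali [4] name Pang's system among the motivations for their parallel algorithm. Their theorem concerns common solutions of pseudomonotone inequalities. Their test problem multiplies three monotone mappings by three different positive functions, such as $2+\sin\|x\|$. For common solutions this is harmless, because each mapping stays pseudomonotone.

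We ask what happens when the same operation is applied to the coupled system (1.1). Thus we suppose that there are *unknown functions* $w_i:C\to[1,\kappa]$ for which

$$
G(x)=\big(w_1(x)A_1(x),\dots,w_N(x)A_N(x)\big)\tag{1.2}
$$

is monotone or pseudomonotone. Only $A$ can be evaluated. This occurs, for instance, when the players of a monotone game replace their costs $f_i$ by $\psi_i\circ f_i$, with $\psi_i'$ bounded above and away from zero. The mappings $A$ and $G$ give the same solutions. However, $A$ need not have a *Minty solution*, that is, a point $x^*\in C$ with $\langle A(y),y-x^*\rangle\ge0$ for all $y\in C$.

Constant weights go back to Rosen [15], and to Konnov [11] for relatively pseudomonotone systems. They amount to a fixed change of inner product. The closest complexity result known to us is that of Anagnostides, Farina, Sandholm and Zhang [1]. They give a polynomial-time algorithm under the Minty condition, and use constant weights to treat harmonic and two-player games.

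With variable weights, no fixed inner product is available. In the monotone case one can still use linearized best responses, which do not see the weights. In finite dimension these converge asymptotically, both in continuous time [9] and as generalized fictitious play [8, 10]. These results give no polynomial bound, and fictitious play can be exponentially slow under adversarial tie-breaking [3].

For Lipschitz $A$ and Lipschitz weights, we prove the following.

- If $G$ is monotone, $O(1/\varepsilon)$ evaluations give an $\varepsilon$-solution, independently of $N$ and of the dimension (Theorem 3.3).
- If $G$ is only pseudomonotone, there is still a dimension-free bound. In dimension $d$, for fixed values of the other constants, the bound is quasi-polynomial in $d$ and $\log(1/\varepsilon)$ (Theorem 3.7).

Theorem 3.9 removes all regularity of the weights when $G$ is monotone and Lipschitz, at the price of a logarithmic rate. We treat the system itself and do not impose the upper-level inequality of [4].

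The arguments use the fact that $A$ and $G$ have the same solutions on every product subset of $C$. We solve problems on contracted copies of $C$, where the weights vary less, and transfer the information back. Several tools are borrowed. Contracted domains appear in convex minimization in [5]. Our inner iteration is a variant of the anchored extragradient methods of [2, 16]. Gap functions and their smoothings are Lyapunov functions in [9]. The centroid method is due to Levin and Newman; see [12].

Section 2 contains the elementary facts we need. The algorithms and their analysis are in Section 3. Section 4 gives a polynomial example on which the extragradient method fails.

## 2. PRELIMINARIES

A *box* is a set $K=\prod_iK_i$ with each $K_i\subset C_i$ nonempty, closed and convex. The metric projection $P_K$ acts blockwise, and the normal cone is $N_K(x)=\prod_iN_{K_i}(x_i)$. Recall that $P_K$ is nonexpansive and that $z-P_K(z)\in N_K(P_K(z))$.

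**Definition 2.1.** A mapping $G:C\to\mathbb H$ is

- (a) *monotone* if $\langle G(x)-G(y),x-y\rangle\ge0$ for all $x,y\in C$;
- (b) *pseudomonotone* if $\langle G(x),y-x\rangle\ge0$ implies $\langle G(y),y-x\rangle\ge0$ for all $x,y\in C$.

For a box $K$, a point $x\in K$ and $G$ as in (1.2), write

$$
\operatorname{gap}_K(x)=\sup_{y\in K}\langle A(x),x-y\rangle,\qquad V_K(x)=\sup_{y\in K}\langle G(x),x-y\rangle .
$$

Each supremum is a sum of $N$ nonnegative block terms. Hence

$$
\operatorname{gap}_K(x)\le V_K(x)\le\kappa\operatorname{gap}_K(x).\tag{2.1}
$$

**Lemma 2.2.** *Let $A$ be $L$-Lipschitz, let $K$ be a box of diameter at most $\sigma$, and let $c\in K$. Put*

$$
x=P_K(c-A(c)/L),\qquad s=A(x)-A(c)+L(c-x).\tag{2.2}
$$

*Then $s\in A(x)+N_K(x)$ and $\operatorname{gap}_K(x)\le2L\sigma^2$.*

*Proof.* We have $L(c-x)-A(c)\in N_K(x)$. Thus $\langle A(x),x-y\rangle\le\langle s,x-y\rangle\le2L\sigma^2$ for $y\in K$. ∎

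**Lemma 2.3** (standard). *If $G$ is continuous and pseudomonotone, every box $K$ contains a point $x^*$ with $\langle G(y),y-x^*\rangle\ge0$ for all $y\in K$.*

*Proof.* For each $y$, this inequality defines a weakly compact subset of $K$. Given finitely many points $y$, Brouwer's theorem provides a solution of the variational inequality for $G$ on their convex hull. By pseudomonotonicity, it belongs to all the corresponding subsets. The finite intersection property gives $x^*$. ∎

**Lemma 2.4** (Grünbaum [7]). *A closed half-space whose boundary passes through the centroid of a convex body in $\mathbb R^n$ contains at most the fraction $1-1/e$ of its volume.*

## 3. MAIN RESULTS

We count evaluations of $A$. Computations involving only the known sets $C_i$ and previous answers are not counted. Except in Theorem 3.9, the following condition is in force.

**Condition A**

- (A1) $\operatorname{diam}C\le D$, the mapping $A$ is $L$-Lipschitz, and $\|A\|\le M$ on $C$, where $D,L,M>0$.
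- (A2) There are $w_i:C\to[1,\kappa]$ such that the mapping $G$ in (1.2) is pseudomonotone.
- (A3) $|w_i(x)-w_i(y)|\le\Lambda\|x-y\|$ for all $x,y\in C$ and $i\in I$.

The algorithms may use these constants, but never the functions $w_i$.

**Algorithm 1** (Parallel anchored extragradient algorithm on contracted sets).

*Initialization.* Set

$$
h=\frac1{1+24\sqrt\kappa\Lambda D},\qquad \eta=\frac1{10\sqrt\kappa L},\qquad \frac1{\mu_n}=\frac1L+\frac{n\eta}{15}.
$$

Take $u\in C$ and put $u_0=P_C(u-A(u)/L)$. For $k=0,1,\dots$, perform the following steps.

*Step 1.* Put $c=u_k$ and $K=(1-h)c+hC$. Let $(x_0,s_0)$ be given by (2.2).

*Step 2.* For $0\le n<n_k:=\lceil450\sqrt\kappa\,(1-h/2)^{-k}\rceil$, compute

$$
\begin{aligned}
r_n&=s_n+\mu_n(x_n-c),& y_n&=P_K(x_n-\eta r_n),\\
g_n&=A(y_n)+\mu_n(y_n-c),& x_{n+1}&=P_K(x_n-\eta g_n),\\
s_{n+1}&=A(x_{n+1})-g_n+(x_n-x_{n+1})/\eta .
\end{aligned}
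$$

*Step 3.* Set $u_{k+1}=x_{n_k}$.

All blocks are updated in parallel. Block $i$ uses only values of $A_i$ and projections onto $C_i$.

The first lemma shows that on a small box the anchor absorbs the variation of the weights, even as $\mu_n\to0$. The size of the box does not depend on the desired accuracy.

**Lemma 3.1.** *Assume Condition A with $G$ monotone. Let $K$ be a box of diameter at most $\sigma$, where $24\sqrt\kappa\Lambda\sigma\le1$, and let $c\in K$. Then the iteration of Step 2, started from (2.2), satisfies*

$$
V_K(x_n)\le 450\kappa^{3/2}L\sigma^2/n\qquad(n\ge1).
$$

*Proof.* Let $W(x)$ multiply block $i$ by $w_i(x)$. Put $\langle a,b\rangle_x=\langle W(x)a,b\rangle$, so that $\|a\|\le\|a\|_x\le\sqrt\kappa\|a\|$. Set $\rho=2\sqrt\kappa\sigma$; then $\Lambda\rho\le1/12$. By construction, $s_n\in A(x_n)+N_K(x_n)$. We prove by induction that

$$
\|r_n\|_{x_n}\le\mu_n\rho.\tag{3.1}
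$$

This holds for $n=0$, since $r_0=A(x_0)-A(c)$ and $\mu_0=L$.

Assume (3.1) and drop the index $n$. Write $x'=x_{n+1}$, $s'=s_{n+1}$ and

$$
\Delta=x'-x,\qquad r'=s'+\mu(x'-c),\qquad e=\Delta+\eta r'.
$$

The mapping $T=A+\mu(\cdot-c)$ is $2L$-Lipschitz, and $e=\eta(T(x')-T(y))$. Also

$$
\|x'-y\|\le\|\Delta+\eta r\|\le\|e\|+\eta\|r'-r\|.
$$

Since $2\eta L=1/(5\sqrt\kappa)$, we get $\|e\|\le\eta\|r'-r\|/(4\sqrt\kappa)$. Therefore

$$
\|e\|_{x'}\le\tfrac\eta4\|r'-r\|_{x'}.\tag{3.2}
$$

The cone $N_K(x)$ is invariant under $W(x)$. Hence $W(x)s\in G(x)+N_K(x)$, and likewise at $x'$. Monotonicity of $G+N_K$ and (A3) give

$$
\langle s'-s,\Delta\rangle_{x'}\ge\langle(W(x)-W(x'))s,\Delta\rangle\ge-\Lambda\|s\|\|\Delta\|^2.
$$

By (3.1), $\Lambda\|s\|\le\Lambda\mu(\rho+\sigma)\le\mu/2$. As $r'-r=s'-s+\mu\Delta$, it follows that

$$
\langle r'-r,\Delta\rangle_{x'}\ge\tfrac\mu2\|\Delta\|_{x'}^2 .
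$$

Substituting $\Delta=e-\eta r'$ on the left and using (3.2), we obtain

$$
\|r\|_{x'}^2-\|r'\|_{x'}^2=\|r-r'\|_{x'}^2+2\langle r-r',r'\rangle_{x'}\ge\tfrac12\|r-r'\|_{x'}^2+\tfrac\mu\eta\|\Delta\|_{x'}^2 .
$$

Now $\|\Delta\|_{x'}^2\ge\frac12\eta^2\|r'\|_{x'}^2-\|e\|_{x'}^2$ and $\eta\mu\le1/10$. Another use of (3.2) yields

$$
(1+\eta\mu/2)\|r'\|_{x'}^2\le\|r\|_{x'}^2.\tag{3.3}
$$

Next we account for the change of norm. Since $w_i\ge1$,

$$
\|r\|_{x'}^2\le(1+\Lambda\|\Delta\|)\|r\|_x^2.\tag{3.4}
$$

In particular, $\|r\|_{x'}\le2\mu\rho$. From (3.2) and (3.3), $\|\Delta\|\le\frac32\eta\|r\|_{x'}\le3\eta\mu\rho$. Thus $\Lambda\|\Delta\|\le\eta\mu/4$, and (3.3) and (3.4) give

$$
\|r'\|_{x'}\le\Big(\frac{1+\eta\mu/4}{1+\eta\mu/2}\Big)^{1/2}\mu\rho\le\Big(1-\frac{\eta\mu}{10}\Big)\mu\rho .
$$

Let $\tau=\mu_n-\mu_{n+1}\le\eta\mu^2/15$. Since $r_{n+1}=r'-\tau(x'-c)$,

$$
\|r_{n+1}\|_{x'}\le(\mu-\tfrac32\tau)\rho+\tfrac12\tau\rho=\mu_{n+1}\rho.
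$$

This proves (3.1). Finally, for $z\in K$,

$$
\langle G(x_n),x_n-z\rangle\le\langle s_n,x_n-z\rangle_{x_n}\le\mu_n(\rho+\sqrt\kappa\sigma)\sqrt\kappa\sigma=3\kappa\mu_n\sigma^2,
$$

and $\mu_n\le150\sqrt\kappa L/n$. ∎

**Lemma 3.2.** *Let $G$ be monotone, $u\in C$, $0<h\le1$ and $K=(1-h)u+hC$. For every $x\in K$,*

$$
V_C(x)\le(1-h)V_C(u)+V_K(x)/h .
$$

*Proof.* Write $x=(1-h)u+hy$ with $y\in C$. For $z\in C$, testing $V_K(x)$ at $(1-h)u+hz$ gives

$$
h\langle G(x),x-z\rangle\le V_K(x)+(1-h)\langle G(x),u-x\rangle.
$$

By monotonicity, $\langle G(x),u-x\rangle\le\langle G(u),u-x\rangle=h\langle G(u),u-y\rangle\le hV_C(u)$. ∎

**Theorem 3.3.** *Assume Condition A with $G$ monotone. For every $\varepsilon>0$, Algorithm 1 produces an $\varepsilon$-solution of (1.1) within*

$$
1+4000\,\kappa^{3/2}\big(1+24\sqrt\kappa\Lambda D\big)\frac{LD^2}{\varepsilon}
$$

*evaluations of $A$. Every weak cluster point of $\{u_k\}$ solves (1.1).*

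*Proof.* Put $E_k=2\kappa LD^2(1-h/2)^k$. By Lemma 2.2 and (2.1), $V_C(u_0)\le E_0$. If $V_C(u_k)\le E_k$, then Lemmas 3.1 and 3.2, with $\sigma=hD$, give

$$
V_C(u_{k+1})\le(1-h)E_k+450\kappa^{3/2}LhD^2/n_k\le(1-h/2)E_k=E_{k+1}.
$$

So $u_k$ is an $\varepsilon$-solution as soon as $E_k\le\varepsilon$.

Stage $k$ uses at most $2n_k+2\le1808\kappa^{3/2}LD^2/E_k$ evaluations. The bound follows because $\sum_{k:E_k>\varepsilon}1/E_k\le2/(h\varepsilon)$.

For $y\in C$ we have $\langle G(y),u_k-y\rangle\le V_C(u_k)\to0$. Hence a weak cluster point $\bar u$ satisfies $\langle G(y),y-\bar u\rangle\ge0$ on $C$. Letting $y\to\bar u$ along segments gives $V_C(\bar u)=0$. By (2.1), $\bar u$ solves (1.1). ∎

**Remark 3.4.** Ouyang and Xu [13] show that deterministic first-order methods need order $LD^2/\varepsilon$ evaluations on convex-concave saddle problems over products of two Euclidean balls of sufficiently high dimension. These are systems (1.1) with $N=2$ and $w_i\equiv1$, and $\operatorname{gap}_C$ dominates their duality gap. Thus Theorem 3.3 has the optimal order for fixed $\kappa$ and $\Lambda D$.

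We turn to pseudomonotone $G$, for which the proofs above do not apply. The next lemma replaces them. It shows that an approximate solution on a contracted box either solves the problem on the larger box or gives a cut that is valid for one *constant* vector of weights.

**Lemma 3.5.** *Assume Condition A. Let $K$ be a box of diameter at most $\sigma$, let $\delta>0$, and let $t\in(0,1)$ satisfy*

$$
t\ge\min\{1-1/(2\kappa),\,6\Lambda\sigma\}.\tag{3.5}
$$

*There are $x^*\in K$ and $v^*\in[1,\kappa]^N$ with the following property. Whenever $c\in K$ and $x\in K':=(1-t)c+tK$ satisfy*

$$
\operatorname{gap}_{K'}(x)\le\delta':=\frac{t\delta}{16\kappa^2},\qquad \operatorname{gap}_K(x)>\delta,
$$

*we have*

$$
\sum_{i\in I}v_i^*\langle A_i(x),c_i-x_i^*\rangle\ge\frac{t\delta}8.\tag{3.6}
$$

*Proof.* Take $x^*$ from Lemma 2.3. If $t\ge1-1/(2\kappa)$, put $v_i^*=1$ and $\omega=\kappa$. Otherwise put $v_i^*=w_i(x^*)$ and $\omega=(1+\Lambda\sigma)^2$; then $\omega\le1+t/2$ by (3.5). In both cases,

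$$
\omega\le2\kappa,\qquad\omega(1-t)\le1-\frac t2,\qquad\max_i\frac{v_i^*}{w_i(x)}\le\omega\min_i\frac{v_i^*}{w_i(x)}\quad(x\in K).\tag{3.7}
$$

Given $c$ and $x$, let $\beta_i=\min_{z\in K_i}\langle A_i(x),z\rangle$. Define the nonnegative numbers

$$
m_i=\langle A_i(x),c_i\rangle-\beta_i,\qquad b_i=\langle A_i(x),x_i^*\rangle-\beta_i,\qquad a_i=\langle A_i(x),x_i\rangle-\beta_i.
$$

The block terms of $\operatorname{gap}_K(x)$ are the $a_i$. Those of $\operatorname{gap}_{K'}(x)$ are $a_i-(1-t)m_i\ge0$. In particular, $\sum_im_i\ge\delta-\delta'\ge\delta/2$.

The choice of $x^*$ says that $\sum_iw_i(x)b_i\le\sum_iw_i(x)a_i$. All terms are nonnegative, so (3.7) allows us to change the weights:

$$
\sum_iv_i^*b_i\le\omega\sum_iv_i^*a_i\le\Big(1-\frac t2\Big)\sum_iv_i^*m_i+2\kappa^2\delta'.
$$

Hence $\sum_iv_i^*(m_i-b_i)\ge t\delta/4-t\delta/8$, which is (3.6). ∎

The left side of (3.6) is linear in the unknowns $(v_i^*,v_i^*x_i^*)_{i\in I}$. This leads to a recursive cutting method.

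**Algorithm 2** (Recursive cutting algorithm).

*Initialization.* Choose $t_0,\dots,t_{J-1}\in(0,1)$. Set

$$
\sigma_0=D,\quad\delta_0=\varepsilon,\qquad\sigma_{j+1}=t_j\sigma_j,\quad\delta_{j+1}=t_j\delta_j/(16\kappa^2).
$$

The output is $\mathrm{Solve}(0,C)$. The procedure $\mathrm{Solve}(J,K)$ returns the point $x$ of (2.2), for any $c\in K$, together with $A(x)$. For $j<J$ and $\dim\mathbb H=d<\infty$, the procedure $\mathrm{Solve}(j,K)$ starts from the compact convex set

$$
S=\widehat K:=\{(v_i,v_iz_i)_{i\in I}:v\in[1,\kappa]^N,\ z\in K\}
$$

and repeats the following steps.

*Step 1.* Let $(\bar v_i,\bar u_i)_{i\in I}$ be the centroid of $S$. Put $c_i=\bar u_i/\bar v_i$, so that $c\in K$.

*Step 2.* Compute $x=\mathrm{Solve}(j+1,(1-t_j)c+t_jK)$. If $\operatorname{gap}_K(x)\le\delta_j$, return $x$ and $A(x)$.

*Step 3.* Replace $S$ by $S\cap\{\Phi\ge0\}$, where $\Phi(v,u)=\sum_i\langle A_i(x),v_ic_i-u_i\rangle$.

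The *projection variant* is defined in any Hilbert space. It starts from any $c\in K$, omits Step 1, and replaces Step 3 by

$$
c\leftarrow P_K(c-\lambda_jA(x)),\qquad\lambda_j=t_j\delta_j/(8\kappa M^2).
$$

**Lemma 3.6.** *Assume Condition A. Suppose that each pair $(\sigma_j,t_j)$ satisfies (3.5) and that $2L\sigma_J^2\le\delta_J$. Put*

$$
\theta_j=\min\{1/2,\ t_j\delta_j/(16\kappa M\sigma_j)\}.
$$

*For every box $K$ of diameter at most $\sigma_j$, $\mathrm{Solve}(j,K)$ returns $x\in K$ with $\operatorname{gap}_K(x)\le\delta_j$. If $j<J$, it makes at most $1+6d\ln(1/\theta_j)$ calls to the next level. The projection variant makes at most $1+\theta_j^{-2}$ calls.*

*Proof.* We use downward induction on $j$, starting from Lemma 2.2. Let $j<J$, drop this index, and take $x^*,v^*$ from Lemma 3.5. By the induction hypothesis, (3.6) holds whenever Step 3 is reached.

For the centroid version, put $\xi^*=(v_i^*,v_i^*x_i^*)_{i\in I}$. Each functional $\Phi$ vanishes at the current centroid. It also satisfies $\Phi(\xi^*)\ge t\delta/8$ and $|\Phi|\le\kappa M\sigma$ on $\widehat K$. Consequently, the set $(1-\theta)\xi^*+\theta\widehat K$ survives every cut.

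Take volumes and centroids in the affine hull of $\widehat K$, whose dimension is at most $d+N\le2d$. After $m$ cuts, Lemma 2.4 gives $\theta^{2d}\le(1-1/e)^m$. Hence $m\le6d\ln(1/\theta)$.

For the projection variant, $P_K$ is nonexpansive in the norm given by $\|z\|_*^2=\sum_iv_i^*\|z_i\|^2$. By (3.6), each update decreases $\|c-x^*\|_*^2$ by at least

$$
2\lambda\,\frac{t\delta}8-\lambda^2\kappa M^2=\frac{(t\delta)^2}{64\kappa M^2}.
$$

Its initial value is at most $\kappa\sigma^2$, so there are at most $\theta^{-2}$ updates. ∎

Below, all constants implied by $O(\cdot)$ are absolute, and

$$
\ell=\log_2\Big[16\kappa^2(1+\Lambda D)\Big(1+\frac{LD^2+MD}\varepsilon\Big)\Big],\qquad p=\kappa\log_2(2+\Lambda D).
$$

**Theorem 3.7.** *Assume Condition A. The parameters of Algorithm 2 can be chosen so that it returns an $\varepsilon$-solution of (1.1), with the following bounds.*

- *(a) If $\dim\mathbb H=d<\infty$, it uses at most $(dp\ell)^{O(p+\log\ell)}$ evaluations of $A$.*
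- *(b) In any Hilbert space, the number of evaluations of the projection variant is bounded in terms of $p$ and $\ell$ alone.*

*Proof.* Let $J_1\ge0$ be the least integer with $12\Lambda D(1-1/(2\kappa))^{J_1}\le1$. Then $J_1=O(p)$. Put

$$
q=(J_1+1)\ell\ge4,\qquad J_2=\lceil2\log_2q\rceil+1,\qquad J=J_1+J_2,
$$

and choose

$$
t_j=1-\frac1{2\kappa}\quad(0\le j<J_1),\qquad t_{J_1+j}=2^{-2^j}\quad(0\le j<J_2).
$$

Then $\sigma_{J_1+j}=2\sigma_{J_1}2^{-2^j}$ for $0\le j\le J_2$. Since $12\Lambda\sigma_{J_1}\le1$, condition (3.5) holds at every level. Moreover,

$$
(J+1)\ell\le q(1+J_2)\le q(3+2\log_2q)\le2q^2\le2^{J_2}\le4q^2.
$$

We also have $\delta_j/\sigma_j=(\varepsilon/D)(16\kappa^2)^{-j}\ge(\varepsilon/D)2^{-J\ell}$ and $4LD^2/\varepsilon\le2^\ell$. Therefore

$$
2L\sigma_J\le4LD\,2^{-(J+1)\ell}\le\delta_J/\sigma_J,\qquad \log_2(1/\theta_j)\le2^{J_2}+(J+1)\ell\le6q^2.
$$

Thus Lemma 3.6 applies. Evaluations occur only at level $J$, two for each call. Their number is at most $2(37dq^2)^J$ in case (a) and $2(1+2^{12q^2})^J$ in case (b). It remains to note that $q=O(p\ell)$ and $J=O(p+\log\ell)$. ∎

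In two cases the bound depends on $\kappa$ only through $\log\kappa$.

**Corollary 3.8.** *Assume Condition A and $\dim\mathbb H=d<\infty$. An $\varepsilon$-solution can be found with*

- *(a) $(1+\Lambda D)(d\ell)^{O(\log\ell)}$ evaluations if $G$ is monotone;*
- *(b) $O(d\ell)$ evaluations if the unknown weights are constant, that is, $\Lambda=0$.*

*Proof.* (a) Put $h=1/(1+12\Lambda D)$ and take any $u_0\in C$. Obtain $u_{k+1}$ by applying Theorem 3.7(a) to the box $(1-h)u_k+hC$, with accuracy $h^2\varepsilon/(2\kappa)$. For this problem $J_1=0$ and the logarithmic parameter is $O(\ell)$. Each stage therefore costs $(d\ell)^{O(\log\ell)}$ evaluations. By (2.1) and Lemma 3.2,

$$
V_C(u_k)\le(1-h)^k\kappa MD+\varepsilon/2 .
$$

Hence $O(\ell/h)$ stages suffice.

(b) Now (3.5) holds for every $t$. Apply Lemma 3.6 with $J=1$ and $t_0=\min\{1/2,\varepsilon/(32\kappa^2LD^2)\}$. ∎

Our last result drops Condition A. The weights, and hence $A$, may be discontinuous. The method averages regularized best responses over many scales, which makes it almost insensitive to the weights.

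**Theorem 3.9.** *Let $w_i:C\to[1,\kappa]$ be arbitrary functions and let $\operatorname{diam}C\le D$. Suppose that $G$ in (1.2) is monotone and $L_G$-Lipschitz, with $L_G>0$, and that $\|G\|\le M_G$. Translate so that $0\in C$. Given $n\ge2$, put $h=n^{-1/2}$, $R=\frac14\ln n$ and*

$$
Y(g)=\frac1R\int_0^RP_C(-e^sg/L_G)\,ds .
$$

*Then the iteration $x_{k+1}=(1-h)x_k+hY(A(x_k))$, started at any $x_0\in C$, satisfies*

$$
\operatorname{gap}_C(x_n)\le\frac{4(1+\ln\kappa)(L_GD^2+M_GD)}{\ln n}.
$$

*Proof.* Dividing $g_i$ by $w_i$ shifts the interval of integration in block $i$ by $\ln w_i$. This changes that block of $Y$ by at most $(\ln\kappa)\operatorname{diam}(C_i)/R$. Since $\sum_i\operatorname{diam}(C_i)^2\le D^2$,

$$
\|Y(A(x))-Y(G(x))\|\le D\ln\kappa/R.\tag{3.8}
$$

Define

$$
\Psi(g)=\frac1R\int_0^R\max_{y\in C}\Big(-\langle g,y\rangle-\frac{L_Ge^{-s}}2\|y\|^2\Big)ds,\qquad\Theta(x)=\Psi(G(x))+\langle G(x),x\rangle.
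$$

The maximizer is $P_C(-e^sg/L_G)$. So $\nabla\Psi=-Y$, and this gradient is $(e^R/L_G)$-Lipschitz. Also

$$
V_C(x)-\frac{L_GD^2}{2R}\le\Theta(x)\le\langle G(x),x-Y(G(x))\rangle\le M_GD.\tag{3.9}
$$

Write $x=x_k$ and $x'=x_{k+1}=x+hv$. Put $\zeta=Y(A(x))-Y(G(x))$ and $\Gamma=G(x')-G(x)$. Then $x'-Y(G(x))=\zeta-(1-h)v$. The smoothness of $\Psi$ gives

$$
\Theta(x')-\Theta(x)\le\langle\Gamma,\zeta-(1-h)v\rangle+h\langle G(x),v\rangle+\frac{e^R}{2L_G}\|\Gamma\|^2.
$$

Here $\langle\Gamma,v\rangle\ge0$ and $\|\Gamma\|\le L_GhD$. By (3.9), $\langle G(x),v\rangle\le-\Theta(x)+M_G\|\zeta\|$. Using (3.8), we get

$$
\Theta(x')\le(1-h)\Theta(x)+h\Big[\frac{(L_GD^2+M_GD)\ln\kappa}R+\frac{he^RL_GD^2}2\Big].
$$

Iterating and applying (3.9),

$$
V_C(x_n)\le e^{-\sqrt n}M_GD+\frac{4(L_GD^2+M_GD)\ln\kappa}{\ln n}+\frac{L_GD^2}{2n^{1/4}}+\frac{2L_GD^2}{\ln n}.
$$

Both $e^{-\sqrt n}$ and $1/(2n^{1/4})$ are at most $1/\ln n$. The claim follows from (2.1). ∎

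## 4. AN EXAMPLE

Let $N=2$ and $C_1=C_2=[-1,1]$. Write $s=x_1x_2$ and put

$$
A_1(x)=(2-s)x_2,\qquad A_2(x)=-(2+s)x_1.
$$

These are the partial derivatives of the costs $2s-s^2/2$ and $-2s-s^2/2$. Thus the players have the same preferences as in the zero-sum game with costs $s$ and $-s$.

With $w_1=3/(2-s)$ and $w_2=3/(2+s)$ we get the monotone mapping $G(x)=3(x_2,-x_1)$. Condition A holds with $\kappa=3$, $\Lambda=3\sqrt2$, $D=2\sqrt2$ and $L=M=5$. Moreover,

$$
\operatorname{gap}_C(x)\ge V_C(x)/3=|x_1|+|x_2|.
$$

So the origin is the only solution. By Theorem 3.3, Algorithm 1 comes within distance $\varepsilon$ of it after $O(1/\varepsilon)$ evaluations.

*No constant weights give a Minty solution.* Such a point would solve (1.1), so it would be the origin. But for any $v_1,v_2>0$,

$$
v_1A_1(x)x_1+v_2A_2(x)x_2=2(v_1-v_2)s-(v_1+v_2)s^2,
$$

which is negative at $s=1$ or at $s=-1$. Since $\partial A_1/\partial x_1=-x_2^2$, the theory of $P_0$-functions [6] does not apply either.

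*The extragradient method fails for every sufficiently small step size $\eta$.* In polar coordinates $(r,\vartheta)$, the flow $\dot x=-A(x)$ is

$$
\dot r=\tfrac12r^3\sin^22\vartheta,\qquad\dot\vartheta=2+\tfrac14r^2\sin4\vartheta .
$$

The function $U=r^{-2}-\frac1{16}\sin4\vartheta$ satisfies

$$
\dot U=-\tfrac12-\tfrac1{32}r^2\sin8\vartheta\le-\tfrac{15}{32}\qquad(0<r\le1).
$$

On the annulus $1/3\le r\le3/4$, an extragradient step has the form $x-\eta A(x)+O(\eta^2)$, uniformly in $x$. Hence it decreases $U$ when $\eta$ is small.

All steps have length $O(\eta)$. An orbit passing from $r\ge3/4$ to $r<1/3$ would therefore enter the annulus for the last time with $r\ge2/3$, where $U<3$. It would leave with $U>8$, which is impossible. Thus every orbit starting with $r\ge3/4$ keeps $\operatorname{gap}_C\ge1/3$ forever.

## CONCLUSION

Rescaling the components of a monotone system by unknown Lipschitz functions, bounded above and away from zero, can destroy the Minty condition. On bounded product sets it nevertheless preserves the optimal order $1/\varepsilon$ for Lipschitz problems. For pseudomonotone systems with fixed bounds on the weights, the number of evaluations is quasi-polynomial in the dimension and in $\log(1/\varepsilon)$.

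We do not know whether the exponent $\log\ell$ in Theorem 3.7 can be made constant, or whether the logarithmic rate in Theorem 3.9 is optimal.
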